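# LINEAR-SIZE BRANCH-FREE PROGRAMS FOR PROJECTING A VECTOR ON THE INTERSECTION OF HYPERPLANES AND $R^n_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *For every fixed $k$, the projection of a vector on a nonempty intersection of $k$ hyperplanes and $R^n_+$ can be computed by one fixed sequence of $O(n)$ exact arithmetic operations and sign tests, with no branching and no data-dependent addressing. For one hyperplane with a fixed integer normal $a$ and a right-hand side of fixed sign, $O(n+\|a\|^2)$ additions, multiplications by constants and positive parts suffice. In particular, the projection on the simplex is computed exactly by a ReLU network of size $O(n)$, skip connections being allowed. If the entries of $a$ are positive and algebraically independent, such a network needs size $\Omega(n^2/\log n)$.*

Keywords: Projection of a vector, straight-line programs, compaction, ReLU networks.

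## 1. INTRODUCTION

Let $\bar x\in R^n$, $b\in R^k$, and let $A$ be a real $k\times n$ matrix such that $X=\{x\in R^n\mid Ax=b,\ x\ge0\}$ is not empty. We seek the point $x^*$ of $X$ nearest to $\bar x$. For $k=1$ the only row of $A$ is written $a$.

Maculan, Minoux and Plateau [12] solve the case $k=1$ in $O(n)$ time by repeated median finding (*see* also [7, 10]). Megiddo and Tamir [14] obtain $O(n)$ for every fixed $k$. This order cannot be lowered. However, these algorithms are adaptive: the data decide which numbers are read next and what is done with them. A circuit or a neural network has no such freedom. There the usual solution is a sorting network (*see* e.g. [18]), which costs $\Omega(n\log n)$. Even selecting a median takes that many comparators [2].

This paper shows that the linear bound holds without adaptivity. Operations on reals are exact and have unit cost, as in [12].

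- For fixed $k$, one list of $O(n)$ arithmetic operations and sign tests computes $x^*$ for all feasible data $(A,b,\bar x)$ (theorem 1).
- For $k=1$, $b\ge0$ and a fixed integer vector $a$ with a positive entry, $O(n+\|a\|^2)$ linear operations and positive parts suffice (theorem 2). For the simplex the size is $O(n)$, which is optimal.
- Theorem 2 does not extend to arbitrary normals. Positive algebraically independent entries force size $\Omega(n^2/\log n)$, and for some integer normals, rational constants need $\Omega(\|a\|^2)$ bits in total (theorem 3).

The main obstacle is to move the undecided coordinates into a shorter array. This is known as *compaction*. Pippenger [15] gave switching networks of linear size for it, but computing their settings by a circuit takes $O(n\log n)$ gates. Asharov et al. [3] obtained an oblivious algorithm with $O(n)$ word operations, which packs about $\log n$ bits into each word. For circuits with records of bounded length, the best bound known to us is $O(n\log^*n)$ [4, 11]. With standard search techniques, these works would give theorem 1 up to a factor $\log^* n$, or with word packing. They do not yield theorem 2, where every intermediate value must be continuous in the data.

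We compute the settings in linear size, and continuously, by descending a tower of graph coverings. To our knowledge this step is new. Peeling an expander whose edges carry the data is borrowed from [15, 17]. The search in section 3 follows [8, 13, 14]. ReLU networks were studied as a model for exact optimization by Hertrich and Sering [9].

Section 2 sets up the problem and builds the tools. Section 3 gives the program for $k$ hyperplanes. Section 4 gives the ReLU program and its limits, and section 5 concludes.

## 2. DEFINITIONS AND RESULTS

### 2.1. Problem Formulation

Write $u_+=\max\{u,0\}$ and let $A_j$ be the $j$-th column of $A$. Put

$$x_j(y)=(\bar x_j-A_j^Ty)_+,\qquad F(y)=b^Ty+\frac12\sum_{j=1}^n x_j(y)^2,\qquad y\in R^k. \tag{1}$$

The function $F$ is convex and $\nabla F(y)=b-Ax(y)$. By the Karush-Kuhn-Tucker conditions, $F$ has a minimizer, and $x^*=x(y)$ for every minimizer $y$.

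For $k=1$ this amounts to solving $\varphi(\alpha)=b$, where, in the notation of [12],

$$\varphi(\alpha)=\sum_{j\in J_+}a_j^2(\alpha_j-\alpha)_+-\sum_{j\in J_-}a_j^2(\alpha-\alpha_j)_+ . \tag{2}$$

Here $J_+=\{j\mid a_j>0\}$, $J_-=\{j\mid a_j<0\}$ and $\alpha_j=\bar x_j/a_j$.

### 2.2. Programs

A *program* is a fixed list of instructions. Each computes a new number from specified inputs, constants or earlier numbers. The *size* is the number of instructions.

An *arithmetic program* uses $+,-,\times,\div$ and the test $[u>0]\in\{0,1\}$, and never divides by zero. It can choose between $u$ and $v$ according to a bit $s$ by forming $su+(1-s)v$. Hence a real RAM computation of at most $t$ steps is simulated by an arithmetic program of size $t^{O(1)}$.

A *ReLU program* uses only $u+v$, $u+\gamma$, $\gamma u$ and $u_+$, where $\gamma$ is a constant. One of size $s$ is a ReLU network on an acyclic graph with $O(s)$ neurons and nonzero weights. Since $\max\{u,v\}=v+(u-v)_+$, it can simulate a comparator network. Any ReLU program can be simulated by an arithmetic program of proportional size.

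We use three published results. The objects they provide are constructible in polynomial time, and so are all our programs.

**(E)** [6] For every $D\ge 3$ there are simple $D$-regular graphs $G_0,G_1,\dots$ with second eigenvalue $O(\sqrt{D\log^3D})$, such that $G_t$ is a 2-lift of $G_{t-1}$. That is, there is a graph map from $G_t$ onto $G_{t-1}$ which is two-to-one on vertices and on edges, and which sends the edges at each vertex bijectively to the edges at its image.

**(H)** [1] For every $\varepsilon>0$ and even $M$, a network of $O(M)$ comparators divides $M$ numbers into a lower and an upper list of equal length, as follows. At most $\varepsilon M/2$ of the $M/2$ largest numbers go to the lower list, and at most $\varepsilon M/2$ of the $M/2$ smallest go to the upper list.

**(S)** [8] Given an even number $g$ of points and a list of $g^{O(1)}$ subsets, one can select $g/2$ points in polynomial time so that the proportion of points in each subset changes by $O(\sqrt{(\log g)/g})$.

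Fix a multiple $D$ of 16 for which the eigenvalues in (E) are at most $D/64$. Let $E_t=2^tE_0$ be the number of edges of $G_t$, and put

$$c=D/16,\qquad \delta=\min\{2^{-10},\,1/(E_0+1)\}.$$

These are absolute constants.

### 2.3. Properties of Compaction

PROPERTY 1: *Let $\mathcal F$ be a set of at most $\delta E_t$ edges of $G_t$. Call a vertex heavy if it meets more than $c$ edges of $\mathcal F$. Then at most $|\mathcal F|/2$ edges join two heavy vertices.*

*Proof:* The number $u$ of heavy vertices is at most $2|\mathcal F|/c=32|\mathcal F|/D$. The graph has $V=2E_t/D$ vertices. By the expander mixing lemma, the heavy vertices span at most

$$\frac u2\left(\frac{Du}{V}+\frac D{64}\right)\le|\mathcal F|\left(256\,\frac{|\mathcal F|}{E_t}+\frac14\right)\le\frac{|\mathcal F|}2$$

edges. □

The next property assigns marked edges to their endpoints without overloading any vertex. The marks may take intermediate values.

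PROPERTY 2: *Let the inputs be $h\ge0$ and marks $m_e\in[0,h]$ on the edges of $G_t$, at most $\delta E_t$ of them positive. A ReLU program of size $O(E_t)$ computes a number $p_{e,v}\in[0,h]$ for each edge $e$ and each endpoint $v$ of $e$, such that:*

(i) *each vertex $v$ has at most $c$ edges $e$ with $p_{e,v}>0$;*

(ii) *if $m_e=h$, then $p_{e,v}=h$ for some endpoint $v$ of $e$.*

*If $h=1$ and the marks are bits, the $p_{e,v}$ are bits, and a Boolean circuit of size $O(E_t)$ computes them.*

*Proof:* For $t=0$ no mark is positive, since $\delta E_0<1$, and we output zeros. Let $t\ge1$. We may suppose $h>0$, because the formulas below give zeros when $h=0$.

Let $\theta_v$ be the $(c+1)$-th largest mark at the vertex $v$. For an edge $e=uv$ put

$$r_e=\min\{m_e,\,4\theta_u,\,4\theta_v\}.$$

If $r_e>0$, both endpoints are heavy for the set of edges with positive marks. By property 1 this happens for at most $\delta E_t/2=\delta E_{t-1}$ edges.

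Mark each edge of $G_{t-1}$ with the larger of the values $r_e$ on its two preimages. By induction we obtain numbers $p'$ on $G_{t-1}$. Let $e',v'$ denote the images of $e,v$, and define

$$p_{e,v}=\min\Big\{(2m_e-h)_+,\ \max\{2h-4\theta_v,\ p'_{e',v'}\}\Big\}.$$

This number lies in $[0,h]$.

To prove (i), suppose first that $\theta_v<h/2$. Then at most $c$ edges at $v$ have $m_e>h/2$, and only these can have $p_{e,v}>0$. Suppose next that $\theta_v\ge h/2$. Then $p_{e,v}>0$ requires $p'_{e',v'}>0$. The edges at $v$ correspond bijectively to those at $v'$, so again there are at most $c$ such edges.

To prove (ii), let $m_e=h$. If an endpoint $v$ has $\theta_v\le h/4$, then $p_{e,v}=h$. Otherwise $r_e=h$, so $e'$ has mark $h$. Then $p'_{e',v'}=h$ for an endpoint $v$ of $e$, and $p_{e,v}=h$.

Level $t$ adds $O(E_t)$ instructions, and $E_t+E_{t-1}+\dots\le 2E_t$.

For bits and $h=1$, the formulas become $r_e=m_e\wedge\theta_u\wedge\theta_v$ and $p_{e,v}=m_e\wedge(\neg\theta_v\vee p'_{e',v'})$. □

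Given $N\ge E_0$ items, we place them on the edges of the first $G_t$ with $E_t\ge N$, and put zeros on the unused edges. Each vertex is given $c$ output slots. As $E_t<2N$, the number of slots is $2cE_t/D=E_t/8<N/4$.

PROPERTY 3: *Let $N\ge E_0$ records of $O(1)$ numbers be given, of which at most $\delta N$ are marked by a bit. An arithmetic program of size $O(N)$ outputs fewer than $N/4$ records, consisting of the marked records and of zero records.*

*Proof:* Apply property 2 with $h=1$. Give each marked edge to its first endpoint $v$ with $p_{e,v}=1$. Each vertex receives at most $c$ records, and moves them into its slots with $O(1)$ instructions. □

The same proof gives a Boolean circuit of size $O(Nw)$ for records of $w$ bits.

A ReLU program cannot choose one endpoint, since that choice is discontinuous. We therefore use both endpoints and subtract the overlap. Below, $\#\{v>s\}$ is the number of entries of the list $v$ that exceed $s$.

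PROPERTY 4: *Fix $N\ge E_0$ and a constant $W\ge1$. Let the inputs be $h\ge0$ and $v_1,\dots,v_N\in[0,Wh]$, at most $\delta N$ of the $v_i$ being positive. A ReLU program of size $O(N)$, independently of $W$, computes two nonnegative lists $y^+,y^-$ of the same length, less than $N/4$, such that*

$$\#\{v>s\}=\#\{y^+>s\}-\#\{y^->s\}\qquad\text{for all }s\ge h. \tag{3}$$

*Proof:* Write $v_e$ for the value on the edge $e$, and apply property 2 to $m_e=\min\{v_e,h\}$. For each endpoint $u$ of $e$, put $y_{e,u}=\min\{v_e,Wp_{e,u}\}$. Let $y_e$ be the smaller of these two numbers, and attach it to the first endpoint of $e$.

If $v_e\ge h$, the larger of the two numbers equals $v_e$, by (ii). If $v_e<h$, both are less than $h$. So for $e=uu'$ and $s\ge h$,

$$[v_e>s]=[y_{e,u}>s]+[y_{e,u'}>s]-[y_e>s].$$

By (i), a vertex $u$ has at most $c$ positive numbers $y_{e,u}$, and at most $c$ positive numbers $y_e$ are attached to it. It outputs the $c$ largest of the first kind to $y^+$ and the $c$ largest of the second kind to $y^-$, padding with zeros if necessary. Summing over the edges gives (3). □

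### 2.4. Properties of Sampling

A linear form $f$ *separates* the ordered pair $(u,u')$ if $f(u)>0>f(u')$.

PROPERTY 5: (i) *Fix $d$ and $\varepsilon>0$. From $m$ linear forms on $R^{d+1}$, an arithmetic program of size $O(m)$ extracts a sample of $O(1)$ forms with the following property. A pair separated by no form of the sample is separated by at most $\varepsilon m$ of the given forms.*

(ii) *Let $M=2N$ be a power of two. A ReLU program of size $O(M)$ rearranges $M$ numbers into lists $\lambda_1,\dots,\lambda_N$ and $\mu_1,\dots,\mu_N$, and outputs one of the numbers, $p$. At most $\delta N$ of the $\lambda_i$ exceed $p$, and at most $\delta N$ of the $\mu_i$ are less than $p$.*

*Proof:* We use the repeated halving of [8]. In (i), pad the list with zero forms so that its length $M<2m$ is a power of two. Let $K$ be a large constant power of two.

At stage $t=0,1,\dots$ the list has length $M/2^t$, and we stop when this is at most $K$. Otherwise we cut the list into groups and keep one half of each group. The group size $g_t$ is $K$ times the least power of two not below $(t+1)^4$, or the whole length if that is smaller.

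In (i), the forms of a group that separate a given pair make up one of $g_t^{O(1)}$ subsets. These subsets can be listed in polynomial time from the arrangement of the forms, and we halve by (S). In (ii), we sort the group and keep every second entry. This changes the proportion of entries above, or below, any threshold by at most $1/g_t$.

In both cases stage $t$ changes the relevant proportions by $O(g_t^{-1/3})$. The total change is $O(K^{-1/3})$, which is as small as we please. The size is

$$\sum_t M2^{-t}\big(K(t+1)^4\big)^{O(1)}=O(M).$$

This proves (i).

For (ii), take $\varepsilon=\delta/3$, make the total change at most $\varepsilon$, and let $p$ be a median of the final list. At most $(1/2+\varepsilon)M$ inputs exceed $p$. Divide the inputs by (H). The lower list then has at most $\varepsilon M/2+\varepsilon M=\delta N$ entries above $p$. The upper list is symmetric. □

## 3. THE LINEAR-SIZE PROGRAM FIXPROJECT

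We minimize functions on $R^d$ of the form

$$F(y)=Q(y)+\frac12\sum_{j=1}^m\big(f_j(y,1)\big)_+^2, \tag{4}$$

where $Q$ is a convex quadratic, the $f_j$ are linear forms on $R^{d+1}$, and $F$ is bounded below. The function (1) has this form. By the Frank-Wolfe theorem, applied to each polyhedral piece, $F$ attains its minimum on every affine subspace. Its restriction to a hyperplane has the form (4) in dimension $d-1$.

The case $d=0$ is trivial. If $m<E_0$, we try all sign patterns of the $f_j(y,1)$. For each pattern, the sign conditions and the equation $\nabla F(y)=0$ form a linear system of inequalities of bounded size. So a program of constant size finds a minimizer.

In the remaining case we proceed as follows. Every choice is made by multiplying by bits, and every list of bounded length is padded to a fixed length by repetition.

ALGORITHM FIXPROJECT $(d,Q,f_1,\dots,f_m)$

1. Extract a sample by property 5 (i), with $\varepsilon=\delta/(d+1)^2$.
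2. Cut the halfspace $u_{d+1}\ge0$ of $R^{d+1}$ by the coordinate hyperplanes and by the kernels of the nonzero sampled forms. Cover each full-dimensional cell by full-dimensional simplicial cones generated by its extreme rays.
3. *For each* hyperplane $H$ of $R^d$ in which the span of a facet of one of these cones meets $\{u_{d+1}=1\}$, compute a minimizer $y_H$ of $F$ on $H$ by FIXPROJECT in dimension $d-1$. Compute $g_H=\nabla F(y_H)$.
4. Use the vectors $g_H$ to select a cone $C$ containing $(y,1)$ for all minimizers $y$ of $F$. {If some $g_H=0$, select any cone.}
5. *For each* $j$: if $f_j\ge0$ on all generators of $C$, add $\frac12f_j(y,1)^2$ to $Q$; otherwise, if $f_j\le0$ on all generators, discard $f_j$; otherwise mark $f_j$.
6. Compact the marked forms by property 3. Apply FIXPROJECT in dimension $d$ to them and to the new $Q$, obtaining $y'$.
7. Return a point $y_H$ with $g_H=0$ if there is one, and $y'$ otherwise.

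THEOREM 1: *For every fixed $k$ and every $n$, there is an arithmetic program of size $O(n)$ which, given any $A,b,\bar x$ with $X\ne\emptyset$, outputs the projection of $\bar x$ on $X$.*

*Proof:* It suffices to show that FIXPROJECT minimizes (4) and has size $O(m)$ for fixed $d$. We then take $d=k$, $m=n$ and apply (1).

If some $g_H=0$, the output is correct. Suppose that no $g_H$ vanishes. Each $g_H$ is normal to $H$. Every minimizer $y$ of $F$ satisfies $F(y)<F(y_H)$, and hence $g_H^T(y-y_H)<0$ by convexity. So all minimizers lie strictly on one known side of each $H$.

The cells of step 2 are pointed cones, so the covering exists by Carathéodory's theorem. The known sides tell us which cones contain the points $(y,1)$, and step 4 can be carried out. Moreover, all minimizers of $F$ are interior to the polyhedron $\Omega=\{y\mid(y,1)\in C\}$.

Let $F'$ be the function passed to the call in step 6. It is convex and equals $F$ on $\Omega$. A minimizer of $F$ is therefore a local, and hence global, minimizer of $F'$. In particular $F'$ is bounded below.

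Suppose that $F'$ had a minimizer outside the interior of $\Omega$. The segment joining it to a minimizer of $F$ would contain a boundary point of $\Omega$. This point would minimize $F'$, and hence $F$, which is impossible. So $y'\in\Omega$, and $y'$ minimizes $F$.

No sampled form separates two generators of $C$, because they lie in the same cell. Every marked form separates one of the at most $(d+1)^2$ ordered pairs of generators. Thus at most $\delta m$ forms are marked, as property 3 requires.

Steps 2, 4 and 7 handle a bounded amount of data in a bounded number of operations. The number of hyperplanes $H$ is at most a constant $\kappa_d$. The size $S_d(m)$ therefore satisfies

$$S_d(m)\le\kappa_dS_{d-1}(m)+O(m)+S_d(m')$$

for some $m'<m/4$. Induction on $d$ gives $S_d(m)=O(m)$. □

## 4. THE RELU PROGRAM MAXPROJECT

In sections 4.1 and 4.2, $k=1$ and $a$ is a fixed integer vector with $J_+\ne\emptyset$. The inputs are $\bar x$ and $b\ge0$. Any feasible problem with $a\ne0$ can be brought to $b\ge0$, $J_+\neq\emptyset$ by changing the sign of the equation.

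Put $W=\|a\|^2$ and $\bar\alpha=\max\{\alpha_j\mid j\in J_+\}$. By (2), $\varphi(\bar\alpha)\le0$, and every slope of $-\varphi$ on $]-\infty,\bar\alpha[$ is an integer in $[1,W]$.

### 4.1. Properties of a Window

A *state* consists of numbers $o$, $U\ge0$, $\beta$ and a list of *items*. Item $i$ has a position $z_i\in[0,U]$ and an integer weight $w_i$. The weights and the number of items do not depend on the inputs. Put

$$G(t)=\sum_iw_i\min\{z_i,t\}.$$

A ReLU program evaluates $G$ with $O(1)$ instructions per item. The slope of $G$ at almost every $t$ is the total weight of the items with $z_i>t$.

The state is *valid* if $o+U\le\bar\alpha$ and

$$G(t)=\varphi(o)-\varphi(o+t)\ \text{ on }[0,U],\qquad\beta=\varphi(o)-b,\qquad0\le\beta\le G(U).$$

Then exactly one $t^*\in[0,U]$ has $G(t^*)=\beta$, and $\varphi(o+t^*)=b$.

The *initial state* has $U=b-\varphi(\bar\alpha)$, $o=\bar\alpha-U$ and $\beta=\varphi(o)-b$. Each $j\in J_+\cup J_-$ contributes $a_j^2$ items at position $\min\{(\alpha_j-o)_+,U\}$, with weight $+1$ if $j\in J_+$ and $-1$ if $j\in J_-$. One more item has position $U$ and weight $\sum_{j\in J_-}a_j^2$. By (2), $G$ has the required slopes. Also $\varphi(o)\ge\varphi(\bar\alpha)+U=b$. So this state is valid.

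Given a valid state and a pivot $p\in[0,U]$, put $\xi=\beta-G(p)$ and

$$h=\xi_+/W,\quad R=\min\{\xi_+,U-p\},\qquad h'=(-\xi)_+/W,\quad R'=\min\{(-\xi)_+,p\}.$$

At least one of the pairs $(h,R)$ and $(h',R')$ is zero. The slopes of $G$ lie in $[1,W]$, so $h\le t^*-p\le R$ if $\xi\ge0$, and $h'\le p-t^*\le R'$ if $\xi\le0$. Thus $t^*\in[\eta,\eta+\tilde U]\subset[0,U]$, where

$$\eta=p+h-R',\qquad\tilde U=(R-h)+(R'-h').$$

For $v,v'\ge0$ define

$$Z(v,v')=\big(\min\{v,R\}-h\big)_++\min\big\{R'-\min\{v',R'\},\ R'-h'\big\}\in[0,\tilde U].$$

To *shrink at $p$* is to replace $o,U,\beta$ by $o+\eta$, $\tilde U$, $\beta-G(\eta)$, and each position $z$ by $Z((z-p)_+,(p-z)_+)$.

PROPERTY 6: *Shrinking gives a valid state. An item at $0$, $p$ or $U$ moves to $0$ or $\tilde U$.*

*Proof:* If $\xi=0$, then $\tilde U=0$ and $\eta=t^*$, and the claim is clear. Otherwise let $0<t<\tilde U$. The definition of $Z$ gives:

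$$\text{if }\xi>0\text{ and }s=h+t:\qquad\eta+t=p+s,\qquad Z(v,v')>t\iff v>s; \tag{5}$$

$$\text{if }\xi<0\text{ and }s=R'-t:\qquad\eta+t=p-s,\qquad Z(v,v')>t\iff v'<s. \tag{6}$$

In both cases

$$h+h'<s<R+R'. \tag{7}$$

So the new position of an item exceeds $t$ exactly when its old position exceeds $\eta+t$. The new function $G$ thus has the slopes of $t\mapsto G(\eta+t)-G(\eta)$, and validity follows. The last assertion is obtained by substitution. □

PROPERTY 7: *Suppose that a valid state has $M=2N$ items of the same weight $w\in\{1,-1\}$, where $M$ is a power of two and $N\ge E_0$. A ReLU program, of size linear in the total number of items, produces a valid state in which they are replaced by at most $3N/2$ items of weight $\pm1$ and one item of weight $wN$. The other items keep their weights.*

*Proof:* Apply property 5 (ii) to the $M$ positions, obtaining $\lambda$, $\mu$ and $p$. Shrink at $p$, treating the other items as before. For $i=1,\dots,N$ put

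$$v_i=\min\{(\lambda_i-p)_+,R\}+\min\{(p-\mu_i)_+,R'\}.$$

Since $R=0$ or $R'=0$, at most $\delta N$ of the $v_i$ are positive. Also $v_i\le R+R'\le W(h+h')$. Apply property 4, with $h+h'$ in place of $h$, to obtain $y^+$ and $y^-$. Replace the $M$ items by the following:

- (a) for each $i$, an item of weight $w$ at $Z((\mu_i-p)_+,(p-\lambda_i)_+)$;
- (b) for each entry $y$ of $y^+$, an item of weight $w$ at $Z(y,y)$, and for each entry $y$ of $y^-$, an item of weight $-w$ at $Z(y,y)$;
- (c) an item of weight $wN$ at $R'-h'$.

The counts are as claimed. It remains to check, for almost every $t\in\,]0,\tilde U[$, that these items contribute to the slope at $t$ what the $M$ old items contributed at $\eta+t$. By (7), identity (3) holds at the corresponding $s$.

Let $\xi>0$ and use (5). The items (a) contribute $w\,\#\{\mu>p+s\}$. The items (b) contribute

$$w\,(\#\{y^+>s\}-\#\{y^->s\})=w\,\#\{v>s\}=w\,\#\{\lambda>p+s\}.$$

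The item (c) is at $0$ and contributes nothing.

Let $\xi<0$ and use (6). The items (a) contribute $w\,\#\{\lambda>p-s\}$. The lists $y^+$ and $y^-$ have equal lengths, so for almost every $s$ the items (b) contribute

$$w\,(\#\{y^+<s\}-\#\{y^-<s\})=-w\,\#\{v>s\}=-w\,\#\{\mu<p-s\}.$$

The item (c) is at $\tilde U$ and contributes $wN$. Together, (b) and (c) give $w\,\#\{\mu>p-s\}$.

In both cases the total is the required one. □

### 4.2. The Program

The loops below depend only on the weights, and hence only on $a$. They are unrolled when the program is built.

ALGORITHM MAXPROJECT

1. Form the initial state.
2. *While* the number $T$ of items of weight $\pm1$ is at least $8E_0$: let $M$ be the largest power of two not exceeding the number of such items of the more frequent sign, and apply property 7 to $M$ of them.
3. *For each* remaining item in turn, shrink at its current position.
4. Put $\displaystyle\alpha^*:=o+\max_{1\le i\le W}\big\{\beta/i-|G(U)-iU|\big\}$.
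5. Return $x_j^*:=(\bar x_j-\alpha^*a_j)_+$ for $j=1,\dots,n$.

THEOREM 2: *Let $a\in Z^n$ have a positive entry. MAXPROJECT is a ReLU program of size $O(n+\|a\|^2)$ which, for all $\bar x\in R^n$ and $b\ge0$, outputs the projection of $\bar x$ on $\{x\mid a^Tx=b,\ x\ge0\}$. In particular, the projection on the simplex is computed exactly by a ReLU program of size $O(n)$.*

*Proof:* All states are valid, by properties 6 and 7. After step 3 every item is at $0$ or $U$, by property 6.

If $U=0$, then $\beta=0$ and step 4 gives $\alpha^*=o$, as required. If $U>0$, then $G(t)=\sigma t$ on $[0,U]$ for an integer $\sigma\in[1,W]$, and $t^*=\beta/\sigma\le U$. The term of index $i$ in step 4 is $\beta/i-|\sigma-i|U$. It equals $t^*$ for $i=\sigma$. It never exceeds $t^*$, because

$$\beta/i-t^*=t^*(\sigma-i)/i\le U\,|\sigma-i|.$$

Hence $\alpha^*=o+t^*$ and $\varphi(\alpha^*)=b$.

Initially $T\le W+1$. In each pass of step 2 we have $M>T/4$. So $T$ decreases by at least $M/4>T/16$, and one item of another weight is created. There are thus $O(\log 2W)$ passes, of total size $O(W+\log^2 2W)=O(W)$.

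Step 3 starts with $O(\log 2W)$ items and has size $O(\log^2 2W)$. Steps 1, 4 and 5 have size $O(n+W)$. For the simplex, $W=n$. □

*Remark:* The constants of MAXPROJECT are rationals of $O(\log 2W)$ bits. The projection on the $\ell_1$ ball of radius $b$ also has a ReLU program of size $O(n)$. Compute $\alpha^*$ for $a=(1,\dots,1)^T$ and the vector $(|\bar x_j|)_j$, put $\tau=(\alpha^*)_+$, and output $(\bar x_j-\tau)_+-(-\bar x_j-\tau)_+$.

### 4.3. Limits for Other Normals

Some restriction on $a$ is necessary in theorem 2. The proof of (i) below uses the dimension argument of Shoup and Smolensky [16]. Prime factors of denominators, as in (ii), were used for depth bounds in [5].

THEOREM 3: *Fix $b>0$ and a vector $a$ with positive entries, $n\geq 2$. Consider a ReLU program that outputs the projection of every $\bar x\in R^n$ on $\{x\mid a^Tx=b,\ x\ge0\}$.*

(i) *If $a_1,\dots,a_n$ are algebraically independent over the rationals, the program has at least $(n-1)(n-2)/(2\log_2n)$ instructions, whatever its real constants.*

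(ii) *Let $n=3r+1$, and let $a$ consist of $a_1=1$ followed by three copies of each of $1,2,\dots,2^{r-1}$. If the constants of the program are rational, their denominators have $\Omega(\|a\|^2)=\Omega(4^r)$ bits in total.*

*Proof:* Let $\gamma_1,\dots,\gamma_L$ be the constants in the instructions of type $\gamma u$. Put $q_j=a_j^2$ and $q(S)=\sum_{j\in S}q_j$.

Fix a set $S$ containing $1$. There is a nonempty open set of inputs whose projection has support $S$ and satisfies

$$\frac{\partial x_1^*}{\partial\bar x_1}=1-\frac{q_1}{q(S)}.$$

For example, take a neighbourhood of a point of the hyperplane with support $S$ and positive entries on $S$, after changing its zero entries to $-1$.

Go through the instructions in order, reducing this open set so that each positive part acts on it either as the identity or as zero. The derivative is then a sum, over paths of the program, of the products of the $\gamma_l$ met along the path. Hence

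$$q_1/q(S)\text{ is an integer polynomial in }\gamma_1,\dots,\gamma_L\text{ of degree at most one in each }\gamma_l. \tag{8}$$

(i) For $i=2,\dots,n$ choose $S_i$ with $\{1,i\}\subset S_i\subset\{1,\dots,i\}$, and form the product $\prod_i q_1/q(S_i)$. There are $2^{(n-1)(n-2)/2}$ such products.

They are linearly independent over the rationals. Indeed, the $q_j$ may be regarded as indeterminates. As functions of $q_n$, the factors $1/q(S_n)$ have distinct poles, and the other factors are constant. A linear relation therefore splits into one relation for each $S_n$, and we conclude by induction on $n$.

By (8), all the products lie in the rational span of the $n^L$ monomials of degree at most $n-1$ in each $\gamma_l$. So $n^L\ge2^{(n-1)(n-2)/2}$.

(ii) By expansion in base 4, $q(S)$ takes every integer value from $1$ to $4^r=\|a\|^2$. By (8), every prime up to $4^r$ divides the denominator of some $\gamma_l$. By Chebyshev's estimate, the product of these primes is $2^{\Omega(4^r)}$. □

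For the vectors in (ii), the constants of MAXPROJECT have $O(\|a\|^2\log\|a\|)$ bits in total. This is optimal within a logarithmic factor.

## 5. CONCLUSIONS

For a fixed number of hyperplanes, the $O(n)$ bound for projection on their intersection with $R^n_+$ needs neither branching nor data-dependent addressing. For the simplex, and more generally for one hyperplane with bounded integer coefficients, it does not even need sign tests. For general real coefficients, linear operations and positive parts alone cannot attain it. A method that projects repeatedly, such as a subgradient method, can reuse the same program at every iteration.

The constants hidden in our bounds are large, and in theorem 1 they grow quickly with $k$, so the results are asymptotic. We do not know whether ReLU programs of polynomial size with real constants exist for every normal $a$.
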